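# Approximation results for traveling salesman heuristics that only compare costs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The nearest neighbor heuristic uses edge costs only through comparisons. For costs in $[a;ta]$, its performance ratio is $(t+1)/2t$ for $Max\ TSP$ and $2/(t+1)$ for $Min\ TSP$. We ask for the best ratio that comparisons allow, for randomized algorithms with no limit on running time. Let $\psi(s)=(1+\sqrt{1+8s})/4$. For $Max\ TSP[a;ta]$, the best ratio is exactly $\psi(1/t)$ when $t\ge 72/7$, and is less than $0.02$ below this value for smaller $t$. For $Min\ TSP[a;ta]$, the inverse of the best ratio lies between $\psi(t)$ and $\psi(t)+1/12$, so it grows like $\sqrt{t/2}$. It is at least $(t+2)/3$ if only adjacent edges may be compared. For the assignment problem, the best ratios are exactly $\psi(1/t)$ and $1/\psi(t)$ for every $t>1$.

*Keywords*: Traveling salesman problem; Performance ratio; Ordinal algorithms; Nearest neighbor; Assignment problem.

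An instance $I=(K_n,d)$ of the traveling salesman problem is a complete undirected graph with a cost $d(e)$ on each edge. One looks for a tour, that is, a Hamiltonian cycle, of largest cost ($Max\ TSP$) or of smallest cost ($Min\ TSP$). We write $TSP[a;ta]$ when the costs are real numbers in $[a;ta]$, with $a>0$ and $t>1$. The triangle inequality is not assumed.

Fisher, Nemhauser and Wolsey [6] proved that the nearest neighbor heuristic ($NN$) has ratio $1/2$ for $Max\ TSP$. Monnot [10] found its exact ratios on $[a;ta]$, namely $(t+1)/2t$ for maximization and $2/(t+1)$ for minimization. He passes from one goal to the other by reversing the order of the costs, which works because $NN$ depends on nothing but this order. It is natural to ask whether his ratios are the price of using comparisons only and, if not, what that price is.

We call *comparison algorithm* a possibly randomized algorithm whose output distribution depends only on $n$, on $t$, and on the signs of the differences $d(e)-d(e')$. As in [10], the performance ratio is

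$$\rho_A(I)=\min\Big\{\frac{A(I)}{OPT(I)},\frac{OPT(I)}{A(I)}\Big\},$$

where $A(I)$ is now the expected cost of the returned tour. An algorithm is a *$\rho$-approximation* if $\rho_A(I)\ge\rho$ for all $I$.

The closest work is on ordinal approximation. Anshelevich and Sekar [2] point out that $1/2$ is the limit for matchings with unrestricted weights, and they pass it for metric weights. Abramowitz and Anshelevich [1] obtain $1/2$ for $Max\ TSP$ by an ordinal greedy algorithm. Anshelevich and Zhu [3] study metric bipartite matching when the order of all edges is known. For metric minimization, see Pritchard [11] on $NN$ with bounded costs and Ghassemi et al. [7] on spanning trees. To our knowledge, the ratios of [10] were the best known for comparison algorithms on $TSP[a;ta]$.

We improve both ratios for every $t>1$, and we prove matching or nearly matching limits. The function $(1+s)/2$, taken at $s=1/t$ and $s=t$, describes $NN$. It is replaced by

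$$\psi(s)=\frac{1+\sqrt{1+8s}}{4},$$

the positive root $r$ of $2r^2-r=s$. No comparison algorithm beats $\psi(1/t)$ for maximization or $1/\psi(t)$ for minimization. We reach the first bound exactly when $t\ge72/7$, and within $0.02$ otherwise. For minimization, we reach an inverse ratio below $\psi(t)+1/12$. These results concern information, and the algorithm that attains them is not polynomial. A smaller improvement over $NN$ in polynomial time is given at the end.

## 1. The comparison algorithm

We identify a tour with its edge set, and we call any subset of a tour a *partial tour*. Given an order $e_1,\dots,e_N$ of the edges, set for $0\le k\le N$

$$E_k=\{e_1,\dots,e_k\},\qquad \nu_k=\max\{|T\cap E_k| : T\text{ a tour}\}.$$

Let $I_k=(K_n,d_k)$ be the instance in which the edges of $E_k$ have the best possible cost and the others have the worst. So $d_k$ is $ta$ on $E_k$ and $a$ elsewhere if the goal is Max, and the reverse if the goal is Min.

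$[CMP_{goal}]$

**input**: $I=(K_n,d)$, an instance of $goal\ TSP[a;ta]$;

**output**: a random tour;

1. Sort the edges from best to worst, breaking ties by index;
2. Compute $\nu_0,\dots,\nu_N$;
3. Find, by linear programming, a distribution on tours that maximizes the smallest of its performance ratios on $I_0,\dots,I_N$;
4. Return a tour drawn from this distribution.

The ratios in step 3 do not depend on $a$, so this is a comparison algorithm. We analyze both goals with one notion. A pair $(r,\kappa)$ with $r>0$ and $\kappa\ge0$ is *attainable* if, for every $n$ and every order of the edges, some random tour $T$ satisfies

$$(1.1)\qquad \mathbb E\,|T\cap E_k|\ \ge\ r\nu_k-\kappa n\qquad\text{for all }k.$$

The attainable pairs form a convex set, and increasing $\kappa$ preserves attainability.

**Lemma 1.1.** *Let $0<\rho\le1$. For the goal Max, put $r=\rho$ and $\kappa=\frac{1-r}{t-1}$. For the goal Min, put $r=1/\rho$ and $\kappa=\frac{(r-1)t}{t-1}$. If $(r,\kappa)$ is attainable, then $[CMP_{goal}]$ is a $\rho$-approximation. Otherwise no comparison algorithm is a $\rho$-approximation.*

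**Proof:** A tour with $f$ edges in $E_k$ costs $a(n+(t-1)f)$ in $I_k$ for Max, and $a(tn-(t-1)f)$ for Min. Hence (1.1) says exactly that $T$ has ratio at least $\rho$ on every $I_k$.

A cost function $d$ with values in $[a;ta]$ that is sorted by the given order is a convex combination $\sum_k\lambda_kd_k$. The expected cost of $T$ is linear in $d$. The optimum for $d$ is at most $\sum_k\lambda_kOPT(I_k)$ for Max, and at least this sum for Min. So a ratio that holds on all $I_k$ holds on $d$.

Conversely, fix an order and a cost function $d_*$, with values in $[a;ta]$, that is strictly sorted by it. All the costs $(1-\varepsilon)d_k+\varepsilon d_*$ with $0<\varepsilon<1$ give the same comparisons. A comparison algorithm therefore returns the same random tour on all of them. If it is a $\rho$-approximation, letting $\varepsilon\to0$ gives (1.1). $\square$

We now reduce attainability to an inequality about one weight function. For weights $w\ge0$ on the edges, let $Y(m)$ be the largest total weight of a partial tour with $m$ edges. Let $W(m)$ be the largest value of the minimum edge weight in such a partial tour. Then $Y$ is nondecreasing, $Y(0)=0$, and $W$ is nonincreasing. We extend $Y$ to $[0,n]$ by linear interpolation, and we put $W(x)=W(\lceil x\rceil)$ on $(0,n]$.

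**Lemma 1.2.** *Let $0<\mu<1$. Suppose that, for all $n$ and all $w\ge0$,*

$$(1.2)\qquad Y(n)\ \ge\ r\int_{\mu n}^{n}W(x)\,dx .$$

*Then $(r,r\mu)$ is attainable.*

**Proof:** Fix an order and a probability vector $(\lambda_k)$, and put $w(e)=\sum_{k:\,e\in E_k}\lambda_k$. For $x\in(0,n]$, the first $E_k$ with $\nu_k\ge x$ contains a partial tour with $\lceil x\rceil$ edges. Thus $W(x)\ge\sum_{k:\,\nu_k\ge x}\lambda_k$. By (1.2), a tour $T$ of maximum weight satisfies

$$\sum_k\lambda_k|T\cap E_k|=Y(n)\ge r\sum_k\lambda_k(\nu_k-\mu n).$$

Since $(\lambda_k)$ is arbitrary, the minimax theorem gives (1.1). $\square$

The next lemma contains all that we need about tours. It rests on the classical fact that one chosen edge displaces at most two edges of a tour, which underlies the ratio $1/2$ of greedy methods [6, 8].

**Lemma 1.3.** *For real numbers $0\le\alpha<\beta$ with $\alpha+\beta\le n$, we have*

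$$(1.3)\qquad Y(\beta)-Y(\alpha)\ \ge\ (\beta-\alpha)\,W(\alpha+\beta).$$

**Proof:** Suppose first that $\alpha$ and $\beta$ are integers. Let $C$ realize $Y(\alpha)$, let $F$ realize $W(\alpha+\beta)$, and let $H$ be a tour containing $F$. As $\alpha<n$, the set $C$ is a union of vertex-disjoint paths. We bring its edges into $H$ one at a time, treating each path from one end to the other.

When $uv$ is treated, the new vertex $v$ meets no treated edge, and $u$ meets at most one. If $uv\notin H$, orient $H$ so that this treated edge, if there is one, enters $u$. Let $u^+$ and $v^+$ be the successors of $u$ and $v$. Replace $uu^+$ and $vv^+$ by $uv$ and $u^+v^+$. This gives a tour and removes no treated edge.

Whether or not $uv$ was already in $H$, the number of untreated edges in $H\cap F$ drops by at most two. At the end, $H$ contains $C$ and at least $(\alpha+\beta)-2\alpha=\beta-\alpha$ edges of $F\setminus C$. This proves (1.3) for integers.

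Now let $\alpha$ and $\beta$ be real. If $\lfloor\alpha\rfloor=\lfloor\beta\rfloor=j$, then $2j+1\le\lceil\alpha+\beta\rceil$, and the slope of $Y$ on $[\alpha,\beta]$ is at least $W(2j+1)\ge W(\alpha+\beta)$. Otherwise, take $\theta$ uniform in $[0,1)$, and put $b=\lfloor\alpha+\theta\rfloor$ and $b'=\lceil\beta-\theta\rceil$. Then $b\le b'$ and $b+b'\le\lceil\alpha+\beta\rceil$, so

$$Y(b')-Y(b)\ge(b'-b)W(\alpha+\beta).$$

Taking expectations gives (1.3). $\square$

So $W(2x)$ is bounded by the average slope of $Y$ over any interval centered at $x$. Very short intervals give the ratio $1/2$. To reach the optimal ratio, we must combine intervals of many lengths with no loss.

**Lemma 1.4.** *Let $0<\delta\le1/14$ and $J=[\delta,1-\delta]$. Let $y$ and $V$ be step functions on $[0,1]$ and on $J$, respectively. Suppose that, for every $s\in J$, the value $V(s)$ is at most the average of $y$ over every subinterval of $[0,1]$ centered at $s$. Then*

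$$\frac1{1-2\delta}\int_JV\ \le\ \int_0^1y .$$

**Proof:** Put $c=1/(1-2\delta)$. To each $s\in J$ we attach an interval centered at $s$:

$$B(s)=\begin{cases}[0,\,2s] & \text{if } s\le\frac12-\delta\quad\text{(left points)},\\[2pt] [s-\frac12+3\delta,\ s+\frac12-3\delta] & \text{if } |s-\frac12|<\delta\quad\text{(central points)},\\[2pt] [2s-1,\,1] & \text{if } s\ge\frac12+\delta\quad\text{(right points)}.\end{cases}$$

For a function $g$ on $J$, let $\Phi g$ be obtained by spreading the mass at each $s$ uniformly over $B(s)$:

$$\Phi g(x)=\int_{\{s\in J\,:\,x\in B(s)\}}\frac{g(s)}{|B(s)|}\,ds\qquad(0\le x\le1).$$

We will find $g$ such that

$$(1.4)\qquad 0\le g\le c\ \text{ on }J,\qquad \Phi g+c-g=1\ \text{ on }J,\qquad \Phi g=1\ \text{ outside }J.$$

This is enough. Short intervals show that $V\le y$ on $J$, except at finitely many points. Therefore

$$c\int_JV=\int_JgV+\int_J(c-g)V\le\int_0^1y\,\Phi g+\int_J(c-g)\,y=\int_0^1y .$$

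*Construction of $g$.* Let $\Phi_J$ be $\Phi$ followed by restriction to $J$. If $s$ is left or right, at least a fraction $\delta$ of $B(s)$ lies outside $J$. If $s$ is central, at least $3/4$ of $B(s)$ consists of left and right points. So $\Phi_J^2$ has norm at most $1-3\delta/4$ on $L^1(J)$, and the series

$$g=(c-1)\sum_{j\ge0}\Phi_J^{\,j}\mathbf 1$$

converges. Its sum is nonnegative, is symmetric about $1/2$, and satisfies $g=c-1+\Phi g$ on $J$. It is bounded, because $|B(s)|\ge2\delta$.

Since $\Phi$ preserves total mass, the integral of $\Phi g$ outside $J$ is $(c-1)|J|=2\delta$. A point of $[0,2\delta)$ lies in $B(s)$ exactly when $s$ is left. So $\Phi g$ is constant on $[0,2\delta)$, and by symmetry it takes the same value on $(1-2\delta,1]$. This value must be $1$. In particular, $g=c$ on $[\delta,2\delta)$.

*Proof that $g\le c$.* Let $G=\sup g$. By symmetry it suffices to consider $x\in[2\delta,\frac12]$. The left points contribute $1-\Lambda(x)$ to $\Phi g(x)$, where

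$$\Lambda(x)=\int_\delta^{x/2}\frac{g(s)}{2s}\,ds .$$

The right points with $x\in B(s)$ form the interval $[\frac12+\delta,\frac{1+x}2]$. The central ones form an interval of length $\min\{x-2\delta,2\delta\}$. Together they contribute at most $G\,u(x)$, where

$$u(x)=\frac12\ln\frac{1-2\delta}{1-x}+\frac{\min\{x-2\delta,\,2\delta\}}{1-6\delta}.$$

Hence

$$(1.5)\qquad c-\Lambda(x)\ \le\ g(x)\ \le\ c-\Lambda(x)+G\,u(x).$$

For $x\le4\delta$ we have $\Lambda(x)=\frac c2\ln\frac x{2\delta}$. So $g\ge c(1-\frac12\ln2)>0.65\,c$ on $[2\delta,4\delta]$. It follows that $\Lambda\ge c\,\ell$, where

$$\ell(x)=\begin{cases}\frac12\ln\frac{x}{2\delta} & \text{on }[2\delta,4\delta],\\[4pt] \frac12\ln2+0.325\ln\frac{\min\{x,8\delta\}}{4\delta} & \text{on }[4\delta,\frac12].\end{cases}$$

We claim that $u\le\ell$. On each of these two intervals $u$ is convex and $\ell$ is concave, so it suffices to check the endpoints. Both functions vanish at $2\delta$. The values $u(4\delta)$ and $u(\frac12)$ increase with $\delta$, and $\delta\le1/14$ gives

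$$\begin{aligned}u(4\delta)&\le\tfrac12\ln\tfrac65+\tfrac14<0.342<\tfrac12\ln2=\ell(4\delta),\\ u(\tfrac12)&\le\tfrac12\ln\tfrac{12}7+\tfrac14<0.52<\tfrac12\ln2+0.325\ln\tfrac74\le\ell(\tfrac12).\end{aligned}$$

This proves the claim. As $u$ is increasing, we also have $0\le u<0.52$. Now (1.5) gives $g(x)-c\le u(x)(G-c)$. If $G>c$, taking the supremum yields $G-c\le0.52\,(G-c)$, which is impossible. So (1.4) holds. $\square$

**Theorem 1.5.** *For $t\ge72/7$, the algorithm $[CMP_{max}]$ is a $\psi(1/t)$-approximation for $Max\ TSP[a;ta]$. For $1<t<72/7$, it is a $\frac{41t+59}{78t+22}$-approximation, and this ratio exceeds $\psi(1/t)-0.02$. For every $t>1$, no comparison algorithm has a ratio larger than $\psi(1/t)$.*

**Proof:** For $r\ge1/2$, put

$$\kappa^*(r)=r\,\frac{2r-1}{2r+1}=r-1+\frac1{2r+1}.$$

A direct computation gives

$$(1.6)\qquad \kappa^*(r)\le\frac{1-r}{t-1}\iff r\le\psi(1/t),\qquad\quad \kappa^*(r)\le\frac{(r-1)t}{t-1}\iff r\ge\psi(t).$$

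Let $\frac12<r\le\frac7{12}$. Set

$$\mu=\frac{2r-1}{2r+1}\le\frac1{13},\qquad L=\frac{(1+\mu)n}2,\qquad \delta=\frac{\mu}{1+\mu}\le\frac1{14}.$$

As $s$ runs over $[\delta,1-\delta]$, the number $2Ls$ runs over $[\mu n,n]$. By (1.3), Lemma 1.4 applies to $y(x)=Y'(Lx)$ and $V(s)=W(2Ls)$. It gives

$$(1.7)\qquad \frac1{(1-\mu)n}\int_{\mu n}^nW\ \le\ \frac{Y(L)}L\ \le\ \frac{Y(n)}L .$$

Since $L=r(1-\mu)n$, this is (1.2). So $(r,\kappa^*(r))$ is attainable. We have $\psi(1/t)\le7/12$ exactly when $t\ge72/7$. The first statement follows from (1.6) and Lemma 1.1.

Next, (1.3) with $\alpha=0$ gives $W(x)\le Y(n)/x$. Integrating over $[e^{-1/r}n,n]$ and applying Lemma 1.2, we obtain:

$$(1.8)\qquad (r,\,re^{-1/r})\ \text{ is attainable for every } r>0 .$$

The attainable pairs $(\frac7{12},\frac7{156})$ and $(1,\frac1e)$ lie below the line $\kappa=0.78r-0.41$. So the points of this line with $\frac7{12}\le r\le1$ are attainable. Let $t<72/7$ and $\tau=t-1$. The line meets $\kappa=(1-r)/\tau$ at

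$$r_1=\frac{1+0.41\tau}{1+0.78\tau}=\frac{41t+59}{78t+22}.$$

If $r_1\ge7/12$, Lemma 1.1 gives the ratio $r_1$. Otherwise the pair $(\frac7{12},\frac7{156})$ gives the larger ratio $7/12$.

The convex function $\kappa^*$ lies above its tangent $0.68r-0.36$ at $r=3/4$. By (1.6), this gives $\psi(1/t)\le\frac{1+0.36\tau}{1+0.68\tau}$. Hence

$$\psi(1/t)-r_1\le\frac{0.05\tau+0.002\tau^2}{1+1.46\tau+0.5304\tau^2}<0.02 ,$$

because $1-1.04\tau+0.4304\tau^2$ has no real root.

We turn to the upper limit. We show that

$$(1.9)\qquad\text{every attainable pair with } r\ge\tfrac12\text{ satisfies }\kappa\ge\kappa^*(r).$$

Put $\mu=\kappa/r$. We may assume $\mu<1$. Number the vertices from $1$ to $n$, and order the edges $ij$ by increasing $i+j$. Each set $E(s)=\{ij: i+j\le s\}$ is one of the sets $E_k$. For $3\le s\le n$, it contains the path $s-1,\,1,\,s-2,\,2,\dots$, which has $s-2$ edges. So the random tour of (1.1) satisfies, for all $s\ge1$,

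$$\mathbb E\,|T\cap E(s)|\ \ge\ r\,(\min\{s,n\}-2-\mu n).$$

Summing over $\mu n<s\le S$, where $S=\lfloor(1+\mu)n\rfloor$, we get

$$\sum_{s=1}^S\mathbb E\,|T\cap E(s)|\ \ge\ \frac{r(1-\mu^2)}2\,n^2-O(n).$$

On the other hand, suppose that a tour $T$ has $q$ edges in $E(S)$. Each vertex meets at most two of them, so their sums $i+j$ add up to at least $q(q+1)$. Thus

$$\sum_{s=1}^S|T\cap E(s)|=\sum_{ij\in T\cap E(S)}(S+1-i-j)\le q(S-q)\le\frac{(1+\mu)^2}4\,n^2 .$$

Letting $n\to\infty$ gives $2r(1-\mu)\le1+\mu$, which is (1.9). The last statement follows from (1.6) and Lemma 1.1. $\square$

The ratios of Theorem 1.5 exceed $(t+1)/2t$ for all $t>1$. For large $t$, the optimal ratio is $\frac12+\frac1t+O(t^{-2})$, against $\frac12+\frac1{2t}$ for $NN$. In particular, with unrestricted costs, $NN$ is optimal even among randomized comparison algorithms. For minimization the gain is much larger.

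**Theorem 1.6.** *Let $t>1$ and $R=\frac13+\sqrt{\frac t2-\frac1{18}}$. The algorithm $[CMP_{min}]$ is a $\frac1R$-approximation for $Min\ TSP[a;ta]$, and $R<\min\{\psi(t)+\frac1{12},\frac{t+1}2\}$. No comparison algorithm has a ratio larger than $1/\psi(t)$.*

**Proof:** The function $6-4z+z^2-(6+2z)e^{-z}$ vanishes at $0$ together with its derivative. Its second derivative $2-(2+2z)e^{-z}$ is nonnegative. So the function is nonnegative for $z\ge0$. At $z=1/R$, this reads

$$Re^{-1/R}\le R-1+\frac1{2R+2/3}.$$

By the choice of $R$, we have $(R-1)(2R+\frac23)=t-1$. The right-hand side therefore equals $(R-1)t/(t-1)$, and (1.8) with Lemma 1.1 gives the ratio $1/R$.

The same identity shows that $R-1<(t-1)/2$. Since $\psi(t)=\frac14+\sqrt{\frac t2+\frac1{16}}$, we also have $R<\psi(t)+\frac1{12}$. The last statement follows from (1.9), (1.6) and Lemma 1.1. $\square$

The order $\sqrt t$ does not require randomization. Let $k$ be the first index with $OPT(I_k)\le an\sqrt t$, and return an optimal tour of $I_k$. For $j\ge k$, it costs at most $an\sqrt t$ in $I_j$, whose optimum is at least $an$. For $j<k$, it costs at most $ant$, and the optimum exceeds $an\sqrt t$. As in Lemma 1.1, this is a deterministic $1/\sqrt t$-approximation. This rule and the density $1/x$ behind (1.8) are familiar from online search [5] and from pricing without a prior [4].

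## 2. Adjacent comparisons and the assignment problem

Nearest neighbor only compares edges that share an endpoint. Under this restriction, a loss linear in $t$ cannot be avoided.

**Theorem 2.1.** *A randomized algorithm that only compares costs of adjacent edges has ratio at most $\frac3{t+2}$ for $Min\ TSP[a;ta]$.*

**Proof:** Fix integers $K\ge2$ and $q\ge1$. For each $i\in\{1,\dots,K-1\}$ and each ordering $\pi$ of $\{1,\dots,K\}$, create $q(K-i)$ vertices of type $(i,\pi)$. Let $\pi[l]$ be the set of the first $l$ elements of $\pi$. An edge $e$ between types $(i,\pi)$ and $(j,\pi')$ receives the label $A(e)=\pi[i+j]$ if $i+j\le K$ and $\pi[i+j]=\pi'[i+j]$. Otherwise $A(e)=\emptyset$. For $\omega\in\{1,\dots,K\}$, let $d_\omega(e)=a$ if $\omega\in A(e)$, and $d_\omega(e)=ta$ if not.

The labels at a vertex form a chain under inclusion. Choose distinct costs $d_*$ in $[a;ta]$ for which edges with larger labels are cheaper. Then all the costs $(1-\varepsilon)d_\omega+\varepsilon d_*$ give the same comparisons of adjacent edges. Letting $\varepsilon\to0$, we see that a single random tour must achieve the ratio of the algorithm on all the $d_\omega$.

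The average of $i$ over the vertices is $(K+1)/3$, and $|A(e)|\le i+j$. So every tour $T$ satisfies $\sum_{e\in T}|A(e)|\le2n(K+1)/3$. Its cost, averaged over $\omega$, is at least

$$(2.1)\qquad an\Big(t-(t-1)\frac{2(K+1)}{3K}\Big).$$

We now build a cheap tour for a fixed $\omega$. Number the vertices of type $(i,\pi)$ by $h=1,\dots,q(K-i)$, and let $p$ be the position of $\omega$ in $\pi$. Give vertex $h$ the index

$$j=\Big\lceil\frac{(p-1)q(K-i)+h}{qK}\Big\rceil .$$

For fixed $i$, each $j\in\{1,\dots,K-i\}$ arises from exactly $qK$ pairs $(p,h)$. Also $j>(p-1)(K-i)/K\ge p-1-i$, so $\omega\in\pi[i+j]$.

Put the vertex in the group $(i,j,A)$, where $A=\pi[i+j]$. For every set $A$ of size $l=i+j$ that contains $\omega$, this group has $qK\,(l-1)!\,(K-l)!$ vertices. So the groups $(i,j,A)$ and $(j,i,A)$ have the same size. All edges between them cost $a$, so one path of such edges covers both groups. When $i=j$, the group is a clique of such edges, and the same holds.

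There are at most $K^22^K$ paths. Joining them gives a tour of cost $an(1+o(1))$ as $q\to\infty$. We compare this with (2.1) and let $K\to\infty$. $\square$

The gaps left in Theorems 1.5 and 1.6 disappear when subtours are allowed. In the assignment problem, the input is an $n\times n$ matrix with entries in $[a;ta]$, and any permutation is a solution.

**Theorem 2.2.** *For every $t>1$, the best ratio of a comparison algorithm for the assignment problem is exactly $\psi(1/t)$ for maximization and $1/\psi(t)$ for minimization.*

**Proof:** Lemmas 1.1 and 1.2 hold unchanged, with cells in place of edges and permutations in place of tours. So does (1.9). Indeed, for $2\le s\le n$ the $s-1$ cells with $i+j=s$ lie in one permutation, and the sums $i+j$ of any $q$ cells of a permutation add up to at least $q(q+1)$. By (1.6), it remains to prove (1.2) for every $r>1/2$, with $\mu=\frac{2r-1}{2r+1}$.

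By linear programming duality, there are nonnegative prices on the rows and columns, of total $Y(n)$, such that each weight is at most the price of its row plus the price of its column. Sort the row prices as $y_1\ge\dots\ge y_n$ and the column prices as $z_1\ge\dots\ge z_n$. A partial permutation with at least $i+j-1$ cells has a cell outside the first $i-1$ rows and the first $j-1$ columns. Hence, for $x,x'>0$ with $x+x'\le n$,

$$(2.2)\qquad W(x+x')\le y_{\lceil x\rceil}+z_{\lceil x'\rceil}.$$

We apply this to two uniform variables whose sum is also uniform; see [9] for such couplings. Put $L=(1+\mu)n/2$. Let $Z$ be uniform on the unit sphere of $\mathbb R^3$, and let $v,v'$ be unit vectors with $\|v+v'\|=2\frac{1-\mu}{1+\mu}$. Set

$$X=\tfrac L2(1+\langle Z,v\rangle),\qquad X'=\tfrac L2(1+\langle Z,v'\rangle).$$

By Archimedes' theorem, the projection of $Z$ on any unit vector is uniform on $[-1,1]$. So $X$ and $X'$ are uniform on $[0,L]$, and $X+X'$ is uniform on $[\mu n,n]$. Taking expectations in (2.2) gives

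$$\frac1{(1-\mu)n}\int_{\mu n}^nW\le\frac{Y(n)}L,$$

which is (1.2). $\square$

We close with a comparison algorithm for tours that beats $NN$ in polynomial time. For each $k$, apply Serdyukov's $3/4$-approximation for $Max\ TSP$ [12] to the indicator function of $E_k$. It returns a tour $T_k$ with $|T_k\cap E_k|\ge\frac34\nu_k$. Draw $\xi$ with density $2/\xi$ on $[e^{-1/2},1]$, and return the first $T_k$ with $|T_k\cap E_k|\ge\frac34\xi n$. Whenever $\xi n\le\nu_j$, the returned tour has at least $\frac34\xi n$ edges in $E_j$. Integrating over $\xi$ shows that it attains the pair $(\frac32,0.91)$.

The tour of $NN$ attains $(\frac12,0)$, by [6] applied to the same indicator functions. Mixing the two algorithms attains $\kappa=0.91(r-\frac12)$ for $\frac12\le r\le\frac32$. Since $\nu_k\le n$, the first one also attains $\kappa=r-0.59$ for $r\ge\frac32$. In Lemma 1.1, both ratios of [10] correspond to $\kappa=r-\frac12$ with $r>\frac12$. So both are strictly improved for every $t>1$.

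We have not determined whether tours reach $\psi(1/t)$ when $t<72/7$, nor whether they reach $1/\psi(t)$ for minimization.
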